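# How Large Must the Fixed Inputs of an Approximately Equivariant Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant model can break its symmetry through additional fixed inputs, and recover it by setting them to zero. We ask how large these inputs must be. Suppose that the target operator is 1-Lipschitz and $\varepsilon$-approximately equivariant, and that the model must remain $(1+\eta)$-Lipschitz when the fixed inputs are removed. We determine the worst-case order of their norm for every second countable locally compact group. For amenable groups, averaging gives order $\varepsilon$. For every non-amenable group, the order is $\varepsilon\sqrt{\log(1/\eta)}$ for square-integrable fields on the group, and $\varepsilon/\sqrt\eta$ for general representations. One fixed input attains each rate, and no number of fixed inputs improves it. In particular, every approximately equivariant Lipschitz operator is close to an exactly equivariant Lipschitz operator, even when no group average exists. The Lipschitz constant can always be preserved if and only if the group is amenable.

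## 1 Introduction

Ashman et al. (2024) build approximately equivariant neural processes by writing a non-equivariant operator as $T\approx E(\,\cdot\,,t_1,\dots,t_k)$, where $E$ is equivariant and the $t_i$ are fixed. Outside the training domain they set the $t_i$ to zero, so that the model falls back on the equivariant operator $E(\,\cdot\,,0)$. They use the number $k$ to measure the departure from symmetry. They also note, in their Appendix D, that the model is approximately equivariant if the fixed inputs have little effect on it.

We study the converse. *If the target is nearly equivariant, can the fixed inputs be small, without the fallback being less stable than the target?*

Stability is what makes the question non-trivial. The centre of the smallest ball containing $\{gT(g^{-1}f):g\in G\}$ is an equivariant function of $f$ that stays close to $T(f)$, but taking centres does not preserve Lipschitz bounds. Averaging over $G$ does preserve them. However, it needs an invariant mean, and there is none for the Lorentz group, the isometries of hyperbolic space or a non-abelian free group.

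Our contributions are the following.

1. We show that one fixed input of norm $O(\varepsilon/\sqrt\eta)$ suffices for every group (Theorem 1). When the outputs are fields on a space with a proper action, norm $O(\varepsilon\sqrt{\log(e/\eta)})$ suffices (Theorem 2). The constants are absolute.
2. We prove that both rates are optimal for **every** non-amenable group, whatever the number of fixed inputs (Theorem 3). This characterises amenability in terms of approximate equivariance (Corollary 1).

## 2 Background

Throughout, $G$ is a second countable locally compact group with left Haar measure $dg$. A *$G$-Hilbert space* is a separable real Hilbert space on which $G$ acts continuously by linear isometries. The main example is $L^2(G;\ell^2)$, the space of fields on $G$ with countably many channels, under left translation.

### 2.1 Approximate Equivariance

For an operator $T\colon\mathbb H\to\mathbb K$ between $G$-Hilbert spaces, not necessarily linear, write $T^g(f)=gT(g^{-1}f)$ and $\|T\|_\infty=\sup_f\|T(f)\|$.

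**Definition 1** (Equivariance defect; Wang et al., 2022). The defect of $T$ is $\operatorname{def}(T)=\sup_g\|T^g-T\|_\infty$.

Thus $T$ is equivariant if and only if its defect is zero, and $\|T^g-T^h\|_\infty\le\operatorname{def}(T)$ for all $g,h$. An operator given only on a ball about zero is covered by composing it with the projection onto that ball. We use the following extension theorem.

**Proposition 1** (Equivariant Kirszbraun theorem; Theorem 2.13 by Cavagnari et al., 2023). *An equivariant $L$-Lipschitz map from an invariant subset of $\mathbb H$ to $\mathbb K$ has an equivariant $L$-Lipschitz extension to $\mathbb H$.*

The cited statement has $\mathbb H=\mathbb K$. The form above follows by working in $\mathbb H\oplus\mathbb K$.

### 2.2 Amenability

Call a function $\varphi$ on $G$ *uniformly continuous* if $\sup_g\|\varphi(gv)-\varphi(g)\|\to0$ as $v\to1$. Orbit maps $g\mapsto gx$ have this property. Among bounded functions it is preserved by sums, products and right translations.

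The group $G$ is *amenable* if its bounded continuous functions carry a left-invariant mean. Equivalently, its bounded uniformly continuous functions carry a right-invariant mean (Greenleaf, 1969, §2.2).

If $G$ is not amenable, there are $d\ge1$, $\beta\in(0,1]$, elements $s_1,\dots,s_d\ne1$ and uniformly continuous functions $\varphi_i\colon G\to[-1,1]$ such that
$$\sum_{i=1}^d\big(\varphi_i(g)-\varphi_i(gs_i^{-1})\big)\ge\beta\qquad\text{for all }g\in G.\tag{1}$$
Indeed, otherwise the span of such differences would miss the open cone $\{\inf\varphi>0\}$, and a separating functional would give an invariant mean. One can read (1) as a bounded flow with a source at every point: $g$ sends the amount $\varphi_i(g)$ to $gs_i$. This is the Ponzi scheme of Block and Weinberger (1992).

## 3 The Size of the Fixed Inputs

**Setup.** Let $T\colon\mathbb H\to\mathbb K$ be 1-Lipschitz with $\operatorname{def}(T)\le\varepsilon$, where $\varepsilon>0$. We collect all fixed inputs into one vector of a $G$-Hilbert space $\mathbb U$. The construction of Ashman et al. (2024) has $\mathbb U=\mathbb H^k$.

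**Definition 2** (Stable fixed-input model). For $\eta\ge0$, an *$\eta$-stable model* is an equivariant map $E\colon\mathbb H\times\mathbb U\to\mathbb K$ with
$$\|E(f,\tau)-E(f',\tau')\|\le(1+\eta)\|f-f'\|+\|\tau-\tau'\|.$$
It *represents $T$ with fixed inputs of size $r$* if $E(\,\cdot\,,t_n)\to T$ pointwise for some sequence with $\|t_n\|\le r$.

The coefficient of $\|\tau-\tau'\|$ only fixes the units of the fixed inputs. Their smallest possible size is governed by
$$D_\eta(T)=\inf\{\|S-T\|_\infty: S\text{ is equivariant and }(1+\eta)\text{-Lipschitz}\}.$$
Replacing $T$ by $aT(\,\cdot\,/a)$, with $a>0$, multiplies both $\operatorname{def}(T)$ and $D_\eta(T)$ by $a$.

**Proposition 2** (Size and distance). *If an $\eta$-stable model represents $T$ with fixed inputs of size $r$, then $r\ge D_\eta(T)$. Conversely, every $r>2D_\eta(T)$ is attained with $\mathbb U=L^2(G)$, that is, with one scalar fixed input. For discrete $G$ the representation can be made exact.*

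*Proof.* For the first claim, take $S=E(\,\cdot\,,0)$.

For the second, choose an equivariant $(1+\eta)$-Lipschitz $S$ with $\|S-T\|_\infty\le r/2$. Put $\bar\tau=\tau/\max(r,\|\tau\|)$ and
$$E(f,\tau)=S(f)+\int_G\bar\tau(g)^2\big(T^g(f)-S(f)\big)\,dg .$$
This map is equivariant. For each $\tau$ it is a convex combination of $(1+\eta)$-Lipschitz operators. It is 1-Lipschitz in $\tau$, because $\|T^g-S\|_\infty\le r/2$ and $\|\bar\tau^2-\bar\tau'^2\|_{L^1}\le2\|\tau-\tau'\|/r$. Let $t_n$ be indicators of neighbourhoods shrinking to $1$, scaled to have norm $r$. Then $E(f,t_n)\to T(f)$. For discrete $G$, use the neighbourhood $\{1\}$. ∎

The triangle inequality gives $D_\eta(T)\ge\operatorname{def}(T)/2$. If $G$ is amenable, the weak average of $T^g$ against an invariant mean gives $D_0(T)\le\varepsilon$. For other groups, adding a fixed input and then removing it can take the place of averaging.

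**Theorem 1** (Arbitrary representations). *For every $G$ and $0<\eta\le1$, we have $D_\eta(T)\le\varepsilon/\sqrt\eta$.*

*Proof.* Let $G_0$ be a countable dense subgroup and put $r=\varepsilon/\sqrt\eta$. Give $\mathbb H\oplus\ell^2(G_0)$ the squared norm $(1+\eta)^2\|f\|^2+\|\tau\|^2$. Define
$$E(f,r\delta_g)=T^g(f),\qquad f\in\mathbb H,\ g\in G_0.$$
This map is $G_0$-equivariant. For $g\ne h$ and $a=\|f-f'\|$, the Cauchy–Schwarz inequality gives
$$\|T^g(f)-T^h(f')\|^2\le(a+\varepsilon)^2\le\Big(\frac1{(1+\eta)^2}+\frac\eta2\Big)\big((1+\eta)^2a^2+2r^2\big).$$
The first factor is at most one. The case $g=h$ is immediate, so $E$ is 1-Lipschitz.

Extend $E$ by Proposition 1 and put $S=E(\,\cdot\,,0)$. Then $S$ is $(1+\eta)$-Lipschitz and within $r$ of $T$. It is $G_0$-equivariant, and hence $G$-equivariant by continuity. ∎

A much better bound holds when the output is a field, because a non-zero field has a location.

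**Theorem 2** (Field-valued operators). *Let $G$ act continuously and properly on a second countable locally compact space $\mathcal X$, preserving a Radon measure. Let $\mathbb K$ be $L^2(\mathcal X)$ with finitely or countably many channels. Then, for every $\mathbb H$ and $0<\eta\le1$,*
$$D_\eta(T)\le7\varepsilon\sqrt{\log(e/\eta)}.$$

The proof, in Appendix A, averages the operators $T^g$ with weights given by the energy density of the output itself. It then shrinks the result radially to compensate for the variation of the weights.

Both bounds diverge as $\eta\to0$. Our main result is that neither rate can be improved for any non-amenable group.

**Theorem 3** (Optimality). *Let $G$ be non-amenable. There are $c,\eta_0>0$ and $d\in\mathbb N$, depending only on $G$, such that the following hold for all $\varepsilon>0$ and $0<\eta\le\eta_0$.*

1. *Some 1-Lipschitz operator $T$ on $\mathbb R^d\oplus L^2(G;\ell^2)$, with the trivial action on $\mathbb R^d$, has $\operatorname{def}(T)\le\varepsilon$ and $D_\eta(T)\ge c\,\varepsilon/\sqrt\eta$.*
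2. *Some 1-Lipschitz operator $T$ on $L^2(G;\ell^2)$ has $\operatorname{def}(T)\le\varepsilon$ and $D_\eta(T)\ge c\,\varepsilon\sqrt{\log(1/\eta)}$.*

*In both cases $\|T(0)\|\le\varepsilon$.*

The proof, in Appendices B and C, uses a $G$-periodic framework of taut cables that is nearly in equilibrium. A bounded equivariant displacement can hardly shorten such cables on average. A bounded displacement built from the flow (1) can. The operator $T$ uses this displacement and spends the resulting slack on a zigzag in another channel. An equivariant operator near $T$ must follow the zigzag without having the slack.

**Corollary 1** (Characterisation of amenability). *$G$ is amenable if and only if every 1-Lipschitz operator on $L^2(G;\ell^2)$ with finite defect lies at finite distance from an equivariant 1-Lipschitz operator.*

*Proof.* Averaging gives one direction. If $G$ is not amenable, Theorem 3 gives 1-Lipschitz operators $T_j$ with $\operatorname{def}(T_j)\le 2^{-j}$, $\|T_j(0)\|\le2^{-j}$ and $D_0(T_j)\ge j$. Their orthogonal sum is a 1-Lipschitz operator $T$ on $L^2(G;\ell^2)$ with defect at most one. Restricting and projecting an approximant to the $j$th summand shows that $D_0(T)\ge j$ for every $j$. ∎

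### 3.1 Consequences for Approximately Equivariant Neural Processes

Take $T$ to be the target decoder of a neural process. By Proposition 2, the worst-case size of its fixed inputs has the following order as $\eta\to0$.

| Group | Fields on $G$ | Arbitrary representations |
|---|---|---|
| Amenable, non-trivial | $\varepsilon$ | $\varepsilon$ |
| Non-amenable | $\varepsilon\sqrt{\log(1/\eta)}$ | $\varepsilon/\sqrt\eta$ |

Translations and Euclidean motions, which Ashman et al. (2024) use in their experiments, belong to the first row. Data on regular trees or hyperbolic space are covered by Theorem 2. Finitely many invariant input and output features are enough to move from the first column to the second.

The lower bounds use only the two operators $E(\,\cdot\,,t)$ and $E(\,\cdot\,,0)$. They therefore apply to any architecture: on the targets of Theorem 3, removing the fixed inputs must either change some prediction by the stated amount or raise the Lipschitz constant above $1+\eta$.

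## 4 Related Work

**Symmetry-breaking inputs.** Besides Ashman et al. (2024), such inputs are studied by Xie and Smidt (2024), Goel et al. (2026) and Michaeli et al. (2026). That work concerns which symmetries are broken and which functions can be expressed. We know of no earlier bounds on the necessary norm of the inputs.

**Approximate equivariance and averaging.** Wang et al. (2022) and Petrache and Trivedi (2023) relate equivariance error to approximation error. For compact groups, averaging is an orthogonal projection (Elesedy and Zaidi, 2021), and the distance to the average is within a factor of two of the defect (Berndt and Stühmer, 2026, Lemma 3.2, in an $L^2$ norm). The extension of averaging to amenable groups is classical; see Orbanz (2024) for its use in learning. We claim no novelty for that case. The average in Theorem 2 is a variant of the weighted frames of Dym et al. (2024), with weights determined implicitly by the output.

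**Lipschitz extension and amenability.** Using extension theorems to produce Lipschitz approximations is standard (Benyamini and Lindenstrauss, 2000, Chapter 2), and Theorem 1 is a short application of Cavagnari et al. (2023). Wiśnicki (2026) characterises amenability by the equivariant *extension* of Lipschitz maps into weak\* compact convex sets. For Hilbert targets, Proposition 1 shows that extension loses nothing for any group. Corollary 1 shows that *approximation* still detects amenability.

The linear version of our question, whether almost-intertwiners are close to intertwiners, is tied to Dixmier's unitarisability problem (Pisier, 2001), recently resolved for discrete groups (OpenAI, 2026). We do not use that result. Our lower bounds borrow the duality between stresses and motions from tensegrity theory (Roth and Whiteley, 1981), and the absorption of slack by corrugation from Nash (1954).

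## 5 Conclusion

We have determined the worst-case order of the fixed inputs needed by a stable approximately equivariant model. If a constant-factor loss in the Lipschitz bound is acceptable, one input of norm $O(\varepsilon)$ always suffices. As the permitted loss vanishes, the norm stays bounded exactly for amenable groups.

The results concern all Lipschitz operators, and say nothing about training or network size. The constants in Theorem 3 depend on the group, and its examples use more channels as $\eta$ decreases. We do not know the optimal constants, or the rates for a fixed number of channels.

## References

- M. Ashman, C. Diaconu, A. Weller, W. Bruinsma and R. E. Turner. Approximately equivariant neural processes. NeurIPS, 2024. arXiv:2406.13488.
- Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- T. Berndt and J. Stühmer. Approximate equivariance via projection-based regularisation. arXiv:2601.05028, 2026.
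- J. Block and S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. *J. Amer. Math. Soc.* 5, 1992.
- N. Bourbaki. *Integration II*. Springer, 2004.
- G. Cavagnari, G. Savaré and G. E. Sodini. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678, 2023.
- N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077, 2024.
- B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. arXiv:2102.10333, 2021.
- A. Goel, D. Lim, H. Lawrence, S. Jegelka and N. Huang. Any-subgroup equivariant networks via symmetry breaking. arXiv:2603.19486, 2026.
- F. P. Greenleaf. *Invariant Means on Topological Groups and Their Applications*. Van Nostrand, 1969.
- H. Michaeli, H. Maron and D. Soudry. Positional encoding is all you need for scalable equivariance constraint relaxation. arXiv:2611.05041, 2026.
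- J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
- OpenAI. Unitarizability implies amenability for discrete groups. Preprint, github.com/openai/math, 2026.
- P. Orbanz. Global optimality under amenable symmetry constraints. Preprint, 2024.
- M. Petrache and S. Trivedi. Approximation-generalization trade-offs under (approximate) group equivariance. arXiv:2305.17592, 2023.
- G. Pisier. *Similarity Problems and Completely Bounded Maps*. Springer, 2001.
- B. Roth and W. Whiteley. Tensegrity frameworks. *Trans. Amer. Math. Soc.* 265, 1981.
- R. Wang, R. Walters and R. Yu. Approximately equivariant networks for imperfectly symmetric dynamics. arXiv:2201.11969, 2022.
- A. Wiśnicki. Minimizing the variance: from invariant measures to fixed points. arXiv:2612.23513, 2026.
- Y. Xie and T. Smidt. Equivariant symmetry breaking sets. arXiv:2402.02681, 2024.

## A Proof of Theorem 2

Rescale so that $\varepsilon=1$. Since the action is proper, there is a continuous $\kappa\ge0$ on $\mathcal X$ with $\int_G\kappa(g^{-1}x)\,dg=1$ for all $x$ (Bourbaki, 2004, Chapter VII, §2.4). For non-zero $y\in\mathbb K$, put $\hat y=y/\|y\|$ and
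$$p_y(g)=\int_{\mathcal X}\kappa(g^{-1}x)|\hat y(x)|^2dx,\qquad A(f,y)=\int_GT^g(f)\,p_y(g)\,dg .$$
Then $p_y$ is a probability density, $A(hf,hy)=hA(f,y)$, and $\|A(f,y)-T(f)\|\le1$. Moreover, $\frac12\|p_y-p_{y'}\|_{L^1}\le\|\hat y-\hat y'\|$. Since the set $\{T^g(f)\}_g$ has diameter at most one,
$$\|A(f,y)-A(f',y')\|\le\|f-f'\|+\|\hat y-\hat y'\|.\tag{2}$$
With $r=\|y\|$, $r'=\|y'\|$ and $\theta=\|\hat y-\hat y'\|$, we also have the identity
$$\|y-y'\|^2=(r-r')^2+rr'\theta^2.\tag{3}$$

**The implicit average.** The function $m(f)=\sup_g\|T^g(f)\|$ is invariant and 1-Lipschitz. Suppose that $m(f)>4$. Every point in the closed unit ball about $T(f)$ then has norm at least two. By (2) and (3), $A(f,\cdot\,)$ is a $\frac12$-contraction of this ball. Hence $y=A(f,y)$ has a unique non-zero solution $y(f)$.

The solution is equivariant by uniqueness, is 2-Lipschitz by (2) and (3), and satisfies $\|y(f)\|\le m(f)$.

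**Radial shrinkage.** Let $\lambda=\sqrt{\log(e/\eta)}\ge1$. Define a continuous function $\nu$ by $\nu=0$ on $[0,5\lambda]$ and
$$\nu'(r)=\min\Big\{1,(1+\eta)\Big(1-\frac1{\lambda r}\Big)\Big\},\qquad r>5\lambda .$$
On this range $1-\nu'(r)\le1/(\lambda r)$, and $\nu'(r)=1$ for $r>5\lambda/\eta$. Therefore
$$0\le r-\nu(r)\le5\lambda+\lambda^{-1}\log(1/\eta)\le6\lambda .$$
Put $S(f)=\nu(\|y(f)\|)\,\hat y(f)$ if $m(f)>4$, and $S(f)=0$ otherwise. Then $S$ is equivariant and $\|S-T\|_\infty\le7\lambda$.

**The Lipschitz constant.** By restricting to segments, it suffices to show at each $f$ that
$$\limsup_{f'\to f}\frac{\|S(f)-S(f')\|}{\|f-f'\|}\le1+\eta.$$
The operator $S$ vanishes near $f$ if $m(f)<5$ or $\|y(f)\|<5\lambda$. In the remaining case put $y=y(f)$, $y'=y(f')$ and $u=\|y-y'\|$, so that $r\ge5\lambda$. By (2), $\|f-f'\|\ge u-\theta\ge0$. Using $2u\theta\le u^2/(\lambda r)+\lambda r\theta^2$ and (3), we get
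$$\|f-f'\|^2\ge\Big(1-\frac1{\lambda r}\Big)(r-r')^2+\Big(rr'-\frac{r'}\lambda-\lambda r\Big)\theta^2 .$$
On the other hand,
$$\|S(f)-S(f')\|^2=(\nu(r)-\nu(r'))^2+\nu(r)\nu(r')\theta^2 .$$
Compare the two right-hand sides as $r'\to r$. The squared difference quotient of $\nu$ has upper limit at most $(1+\eta)^2(1-1/(\lambda r))$. The coefficient of $\theta^2$ in the first tends to a number at least $r(r-2\lambda)>\nu(r)^2$. This gives the required bound. ∎

## B From Cable Frameworks to Operators

**Definition 3** (Framework). A framework in a $G$-Hilbert space $\mathbb L$ is a finite simple graph, with vertex set $Y$ and at least one edge, carrying the following data.

- Each vertex has a position $x_y\in\mathbb L$ and a uniformly continuous displacement $w_y\colon G\to\mathbb L$ with $\|w_y(g)\|\le1$.
- Each edge has an orientation $e=(y,y')$, a weight $\omega_e>0$ and a label $s_e\in G$.

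This describes a periodic graph on $G\times Y$. Its vertex $(g,y)$ sits at $gx_y$, has displacement $w_y(g)$, and is joined to $(gs_e,y')$. Positions are equivariant, but displacements need not be. Define the edge vectors, lengths and *gains* by
$$u_e=s_ex_{y'}-x_y,\qquad \ell_e=\|u_e\|,\qquad\gamma_e=\inf_g\langle w_{y'}(gs_e)-w_y(g),\,gu_e\rangle .$$
Note that $|\gamma_e|\le2\ell_e$. The *force* at a vertex is the weighted sum of the vectors to its neighbours:
$$F_y=\sum_{e\text{ out of }y}\omega_eu_e-\sum_{e\text{ into }y}\omega_es_e^{-1}u_e .$$
For any vectors $b_y\in\mathbb L$,
$$\sum_e\omega_e\langle s_eb_{y'}-b_y,u_e\rangle=-\sum_y\langle b_y,F_y\rangle.\tag{4}$$
Put $\Gamma=\sum_e\omega_e\gamma_e$, $\Phi=\sum_y\|F_y\|$ and $\Omega=\sum_e\omega_e$.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $M\ge2$ and $0<\eta\le1$. Suppose that a framework has $1/M\le\ell_e\le M$ for all $e$, and $\Gamma\ge\Omega/M$. Then some 1-Lipschitz operator $T$ on $\mathbb L\oplus L^2(G;\ell^2)$ has $\operatorname{def}(T)\le4$, $\|T(0)\|\le2$ and*
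$$D_\eta(T)\ge\min\Big\{\frac{\Gamma}{2\Phi},\ \frac{c_0}{M^9\sqrt\eta}\Big\}-2 .$$

*Proof.* Set
$$P=44M,\quad\sigma=10^{-4}M^{-4},\quad\rho=\sigma/8,\quad k=\lceil4M/\rho\rceil,\quad R=(100M^3\eta)^{-1}.$$
Let $V$ be a compact symmetric neighbourhood of $1$, to be chosen last, and let $\psi$ be its indicator, normalised in $L^2(G)$. We write $o(1)$ for quantities that tend to zero as $V$ shrinks, uniformly over points and group elements, with all other data fixed. For discrete $G$ one can take $V=\{1\}$, and all these terms vanish.

**Step 1: cables and tubes.** Let $Z=\mathbb L\oplus L^2(G)^Y$, with points $f=(x,q)$ and norm $|\cdot|$. Let $f_y$ have first component $x_y$, the function $\psi$ in channel $y$, and zero in the other channels. For $e=(y,y')$ put
$$z_e=s_ef_{y'}-f_y,\qquad f_e(t)=f_y+tz_e\quad(0\le t\le1).$$
Then $|z_e|^2=\ell_e^2+2\le2M^2$.

Call $gf_e(t)$ a *core point* of $e$ if $g\in G$ and $\sigma\le t\le1-\sigma$. Let the tube $O_e$ be the open $\rho$-neighbourhood of these points. Core points of different edges are at least $\sigma$ apart, since one has norm at least $\sigma$ in a channel where the other vanishes. So different tubes are more than $\rho$ apart. No tube contains zero.

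**Step 2: locating a point in $G$.** Let $f=(x,q)$ lie within $2\rho=\sigma/4$ of a core point $gf_e(t)$, where $e=(y,y')$. Let $p_f$ be the probability measure on $G$ with density proportional to
$$h\mapsto\big(\|q_y1_{hV^2}\|-\sigma/4\big)_+\,q_y(h)^2 .$$
The first factor vanishes outside $gV^3$ and is at least $\sigma/2$ on $gV$. Hence the normalising constant is at least $(\sigma/2)(3\sigma/4)^2$. The first factor is also bounded by two and 1-Lipschitz in $q_y$, uniformly in $h$. It follows that $f\mapsto p_f$ is Lipschitz in total variation, with a constant independent of $V$. It is also equivariant.

Consequently, if $\Theta$ is uniformly continuous on $G$, and $f,f'$ both lie within $2\rho$ of $gf_e(t)$, then
$$\int\Theta\,dp_f=\Theta(g)+o(1),\qquad\Big\|\int\Theta\,d(p_f-p_{f'})\Big\|\le o(1)\,|f-f'|.\tag{5}$$
These errors depend on $\Theta$ only through its modulus of continuity.

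**Step 3: a global displacement.** Fix $e$. For $g\in G$ write $u=gu_e$ and $\Delta=w_{y'}(gs_e)-w_y(g)$, and define
$$A_g\xi=\frac{\langle\Delta,u\rangle\xi+\langle u,\xi\rangle\Delta-\langle\Delta,\xi\rangle u}{\ell_e^2}.$$
Then $A_gu=\Delta$, $\|A_g\|\le6M$ and $\langle\xi,A_g\xi\rangle\ge\gamma_e\|\xi\|^2/\ell_e^2$. On $O_e$ put
$$w(f)=\int\big(w_y(h)+A_h(x-hx_y)\big)\,dp_f(h).$$
The component $x$ is bounded on the tubes, so (5) applies uniformly. For $f,f'\in O_e$ with $|f-f'|<\rho$, it gives
$$w(f)-w(f')=\int A_h(x-x')\,dp_f(h)+o(1)|f-f'|.\tag{6}$$

We claim that $w$ is $22M$-Lipschitz on the union of the tubes when $V$ is small. Pairs at distance less than $\rho$ are covered by (6).

For the other pairs, associate with a core point $a=gf_e(t)$ the vector $\bar w_a=(1-t)w_y(g)+tw_{y'}(gs_e)$. If $|f-a|<\rho$, then (5) gives $\|w(f)-\bar w_a\|\le6M\rho+o(1)$. For two core points $a,a'$ we have
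$$\|\bar w_a-\bar w_{a'}\|\le3|a-a'|+o(1).$$
To see this, consider a channel in which they have components $\alpha h\psi$ and $\alpha'h'\psi$, with $\alpha,\alpha'\ge0$. Its contribution to the left side is at most $|\alpha-\alpha'|+o(1)$ if $hV$ meets $h'V$, and at most $\alpha+\alpha'$ otherwise. In either case it is at most $\sqrt2\|\alpha h\psi-\alpha'h'\psi\|+o(1)$. At most four channels contribute, so the bound follows by Cauchy–Schwarz.

Thus, when $|f-f'|\ge\rho$,
$$\|w(f)-w(f')\|\le3|f-f'|+(6+12M)\rho+o(1)\le22M|f-f'|.$$
This proves the claim. We also have $\|w\|\le2$ on the tubes. Extend $w$ to $Z$ by the ordinary Kirszbraun theorem, and project its values onto the ball of radius two. The resulting map $w$ is $(P/2)$-Lipschitz and bounded by two.

**Step 4: an equivariant zigzag.** For $z=(\xi,\zeta)\in Z$ define an invariant norm by
$$N_e(z)^2=P|z|^2+2\gamma_e\|\xi\|^2/\ell_e^2 .$$
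It satisfies $\frac P2|z|^2\le N_e(z)^2\le2P|z|^2$. Put $L_e=N_e(z_e)$, so that
$$L_e^2=P|z_e|^2+2\gamma_e\le100M^3.$$
Divide $[\sigma,1-\sigma]$ into $k$ equal intervals with midpoints $t_j$. Let $r_e=(1-2\sigma)L_e/(2k)$ and
$$\phi_e(f)=\Big(r_e-\inf_{g,j}N_e\big(f-gf_e(t_j)\big)\Big)_+ .$$
This function is invariant and 1-Lipschitz for $N_e$. Since $r_e\le\sqrt{P/2}\,\rho/2$, it is supported within distance $\rho/2$ of the core points of $e$.

Along $f_e$, the function $\phi_e$ equals $r_e$ at each midpoint. It is $o(1)$ at each endpoint $t$ of the $k$ intervals, as the following two cases show.

- If $g\notin V^2$, then $g\psi\perp\psi$, so $|f_e(t)-gf_e(t_j)|\ge\sigma$.
- If $g\in V^2$, write $f_e(t)-gf_e(t_j)=(\xi,\zeta)$. Then $\|\xi\|\ge|t-t_j|\ell_e-o(1)$, and comparing channel norms gives $\|\zeta\|\ge\sqrt2|t-t_j|$. Hence $N_e(\xi,\zeta)\ge r_e-o(1)$.

Fix a unit vector $\chi\in L^2(G)$, independent of $V$. Define
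$$B(f)=\phi_e(f)\int h\chi\,dp_f(h)\quad\text{on }O_e,$$
and $B=0$ outside the tubes. Then $B$ is equivariant. By (5), the integral has norm $1-o(1)$ and local Lipschitz constant $o(1)$.

**Step 5: the operator.** Let $\mathbb H$ be $Z$ with the norm
$$\|z\|_{\mathbb H}^2=R^2\|\xi\|^2+(RP+P^2)|z|^2.$$
Define $T\colon\mathbb H\to\mathbb L\oplus L^2(G)$ by
$$T(f)=\big(Rx-w(f),\ \sqrt R\,B(f)\big).$$
It lies within distance two of the equivariant map $T_0(f)=(Rx,\sqrt RB(f))$. Hence $\operatorname{def}(T)\le4$ and $\|T(0)\|\le2$.

Along a line with velocity $z=(\xi,\zeta)$, the maps $w$ and $B$ are locally Lipschitz curves, and so are differentiable almost everywhere. At such points,
$$\|\dot T\|^2=R^2\|\xi\|^2+\|\dot w\|^2+R\big(\|\dot B\|^2-2\langle\xi,\dot w\rangle\big).$$
Outside the tubes $\dot B=0$, so the bracket is at most $P|z|^2$. In $O_e$, Step 4 and (6) give
$$\|\dot B\|^2\le N_e(z)^2+o(1)|z|^2,\qquad\langle\xi,\dot w\rangle\ge\gamma_e\|\xi\|^2/\ell_e^2-o(1)|z|^2.$$
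There the bracket is at most $(P+o(1))|z|^2$. Since $\|\dot w\|^2\le P^2|z|^2/4$, we obtain $\|\dot T\|\le\|z\|_{\mathbb H}$ for small $V$. So $T$ is 1-Lipschitz.

**Step 6: equivariant approximants.** Let $S=(S_1,S_2)$ be equivariant and $(1+\eta)$-Lipschitz. Put $\delta=\|S-T\|_\infty+2$, so that $\|S-T_0\|_\infty\le\delta$. Assume that $\delta\le c_0M^{-9}\eta^{-1/2}$. We must show that $2\delta\Phi\ge\Gamma$.

Let $b_y=S_1(f_y)-Rx_y$, so that $\|b_y\|\le\delta$. By equivariance, the curve $S_1\circ f_e$ has increment $Ru_e+s_eb_{y'}-b_y$. Its energy, meaning the integral of its squared speed, is therefore at least
$$R^2\ell_e^2+2R\langle s_eb_{y'}-b_y,u_e\rangle .$$
On each of the $2k$ half-intervals from Step 4, the curve $S_2\circ f_e$ moves by at least $\sqrt R\,r_e-2\delta-o(1)$. Since $\delta\ge2$, we can fix $V$, independently of $S$, so that its total length is at least $\sqrt R(1-2\sigma)L_e-5k\delta$. Its energy is then at least
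$$R(1-4\sigma)L_e^2-10k\delta\sqrt R\,L_e .$$
The two energies sum to at most $(1+3\eta)\|z_e\|_{\mathbb H}^2$. Substituting $L_e^2=P|z_e|^2+2\gamma_e$ and dividing by $R$ gives
$$2\gamma_e+2\langle s_eb_{y'}-b_y,u_e\rangle\le4\sigma L_e^2+3\eta R\ell_e^2+\frac{10k\delta L_e}{\sqrt R}+\Big(\frac{4P^2}R+3\eta P\Big)|z_e|^2 .$$

The first two terms on the right total at most $0.07/M$. The third is $O(c_0/M)$, because $k=O(M^5)$. The last is $O(c_0^2/M)$, because $\delta\ge2$ forces $\eta\le c_0^2M^{-18}$. All implied constants are absolute, so the right side is at most $1/M$ for a small absolute $c_0$.

Multiply by $\omega_e$, sum over the edges, and use (4):
$$2\Gamma-2\delta\Phi\le\Omega/M\le\Gamma .$$
This is the required inequality.

Finally, the domain and codomain of $T$ both embed linearly, isometrically and equivariantly in $\mathbb L\oplus L^2(G;\ell^2)$. Compose $T$ with the orthogonal projection onto its domain and the inclusion of its codomain. All bounds persist, since an approximant can be restricted and projected. ∎

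## C Proof of Theorem 3

Fix $d,\beta,s_i,\varphi_i$ as in (1). By rescaling, it suffices to treat $\varepsilon=4$.

### C.1 Arbitrary Representations

Add $s_0=1$ and $\varphi_0=-\sum_{i=1}^d\varphi_i$. Then, for all $g$,
$$\sum_{i=0}^d\varphi_i(g)=0,\qquad\sum_{i=0}^d\varphi_i(gs_i^{-1})\le-\beta.$$
Let $\mathbb L$ be the sum-zero hyperplane of $\mathbb R^{d+1}$, with the trivial action. Let $\Pi$ be the orthogonal projection onto it, and let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis.

Take vertices $(\mathbf k,\pm)$ with $\mathbf k\in\{1,\dots,m\}^{d+1}$, placed at $\Pi\mathbf k$. Whenever $k_i<m$, join $(\mathbf k,+)$ to $(\mathbf k+\mathbf e_i,-)$ with weight one and label $s_i$. Use the displacements
$$w_{(\mathbf k,+)}(g)=\frac{\Pi(\varphi_i(g))_{i=0}^d}{d+1},\qquad w_{(\mathbf k,-)}(g)=\frac{\Pi(\varphi_i(gs_i^{-1}))_{i=0}^d}{d+1}.$$
Their norms are at most one. An edge in direction $i$ has vector $\Pi\mathbf e_i$, whose length lies in $[1/2,1]$. In its gain the two terms $\varphi_i(g)$ cancel, leaving
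$$\gamma_e=\inf_g\frac{-1}{(d+1)^2}\sum_{j=0}^d\varphi_j(gs_is_j^{-1})\ge\frac\beta{(d+1)^2}.$$
So Lemma 1 applies with $M=(d+1)^2/\beta$, for every $m\ge2$.

Since $\sum_i\Pi\mathbf e_i=0$, forces arise only from edges missing at the boundary. Hence $\Phi\le2(d+1)m^d$, whereas $\Omega=(d+1)(m-1)m^d$. Thus $\Gamma/\Phi\to\infty$ as $m\to\infty$. For large $m$, the lemma gives $D_\eta(T)\ge c_0M^{-9}\eta^{-1/2}-2$. This proves part 1.

### C.2 Fields

There are now no invariant directions, so we spread the framework over many scales. Let $J$ be a large integer, and set
$$n=m=J^2,\qquad\theta=\frac{\pi}{2J},\qquad\mu=J^{-4}.$$
We describe the periodic graph directly. Choosing one vertex in each orbit puts it in the form of Definition 3.

**A cone with small forces.** Choose a unit vector $\chi\in L^2(G)$ orthogonal to every $s_i\chi$, such as the normalised indicator of a small neighbourhood of $1$. For each $g$ and $1\le i\le d$, join $g$ to $gs_i$ by a path of $J$ edges. Give the $j$th vertex $p$ of this path the unit vector
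$$\alpha_p=\cos(j\theta)\,g\chi+\sin(j\theta)\,gs_i\chi .$$
Send the flow $\varphi_i(g)$ along the path. Write $\varphi(p,p')=-\varphi(p',p)$ for the flow between adjacent vertices.

The cone has vertices $v=(p,l)$, for $0\le l\le n$, at positions $x_v=2^l\alpha_p$. For adjacent $p,p'$ and $l<n$, join $(p,l)$ to $(p',l+1)$ with weight $2^{-l}$. The group acts freely on the vertices, and all degrees lie between $2$ and $4d$.

A *half-edge at $v$* is an ordered adjacent pair $h=(v,v')$, and $\bar h$ is its reverse. Its *pull* $\pi_h$ is its weight times $x_{v'}-x_v$. This equals $2\alpha_{p'}-\alpha_p$ upwards and $\alpha_{p'}-2\alpha_p$ downwards, so $1\le\|\pi_h\|\le3$.

For $0<l<n$, the force is $F_v=3\sum_{p'\sim p}(\alpha_{p'}-\alpha_p)$. Its norm is at most $3\theta^2$ if $p$ is interior to a path, and at most $6d\theta$ if $p\in G$. On the two boundary levels it is at most $3\deg p$. Summing over vertex orbits gives
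$$\sum\|F_v\|\le3ndJ\theta^2+6nd\theta+12dJ\le30dJ.\tag{7}$$
Put $\varphi_h=\varphi(p,p')$. By (1),
$$\sum_{h\text{ at }v}\varphi_h\ge\beta\ \text{ if }p\in G,\qquad\sum_{h\text{ at }v}\varphi_h=0\ \text{ otherwise}.\tag{8}$$
The total force is therefore $O(J)$, while the total source of the flow is at least $\beta J^2$. It remains to turn these sources into gains.

**Junctions.** Let $\mathcal T$ be the set of orbits $[h]$ of half-edges, so that $|\mathcal T|=4dJ^3$. Add one channel $L^2(G)$ for each orbit, and choose unit vectors $\delta_h$ in channel $[h]$ equivariantly. Half-edges at the same vertex lie in different orbits, so their vectors $\delta_h$ are orthonormal. These vectors are also orthogonal to all pulls. For $h$ at $v$, put
$$a_h=\delta_h-\frac1{\deg v}\sum_{h'\text{ at }v}\delta_{h'}.$$
Then $\sum_{h\text{ at }v}a_h=0$ and $1/2\le\|a_h\|\le1$.

The final framework consists of $Q=2m^{|\mathcal T|}$ linked copies of a modified cone, indexed by $(\mathbf k,\varsigma)\in\{1,\dots,m\}^{\mathcal T}\times\{\pm1\}$. In each copy, replace $v$ by a *hub*, together with one *port* for each half-edge $h$ at $v$. Their positions are, respectively,
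$$X_v=x_v+3\mu\sum_{h\text{ at }v}k_{[h]}a_h,\qquad X_h=X_v+\mu(\pi_h+\varsigma a_h).$$
There are three kinds of edge.

- A *spoke*, of weight $1/\mu$, joins each port to its hub.
- A *long edge* joins the ports $h$ and $\bar h$ in the same copy, with the weight of the original cone edge.
- A *link*, of weight $1/\mu$, joins port $h$ in copy $(\mathbf k,+1)$ to port $h$ in copy $(\mathbf k+\mathbf e_{[h]},-1)$, whenever $k_{[h]}<m$. Its edge vector is $\mu a_h$.

The quotient by $G$ is a finite simple graph, and all positions lie in finitely many copies of $L^2(G)$.

**Forces.** The force at a hub is $\sum_h(\pi_h+\varsigma a_h)=F_v$.

At a port, the spoke contributes $-\pi_h-\varsigma a_h$ and the link contributes $\varsigma a_h$. The long edge contributes $\pi_h$, up to an error of norm at most $2\mu(12dm+4)\le32d/J^2$. For each half-edge orbit, the link is missing in a fraction $1/m$ of the copies. With (7), this gives
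$$\Phi/Q\le30dJ+4dJ^3\cdot\frac{32d+1}{J^2}\le200d^2J .$$

**Gains.** Give port $h$ the displacement $\varphi_h\pi_h/\|\pi_h\|^2$, and give hub $v$ the displacement $\varsigma\sum_{h\text{ at }v}\varphi_h\delta_h$. These are uniformly continuous along each orbit and have norm at most $2\sqrt d$.

The two ends of a link have equal displacements. So do the two ends of a long edge, since reversing $h$ changes the signs of both $\varphi_h$ and $\pi_h$. These edges therefore have gain zero. On a spoke,
$$\Big\langle\frac{\varphi_h\pi_h}{\|\pi_h\|^2}-\varsigma\sum_{h'\text{ at }v}\varphi_{h'}\delta_{h'},\ \mu(\pi_h+\varsigma a_h)\Big\rangle=\frac\mu{\deg v}\sum_{h'\text{ at }v}\varphi_{h'} .$$
Divide all displacements by $2\sqrt d$, so that their norms are at most one. By (8),
$$\frac\Gamma Q\ge\frac{\beta J^2}{2\sqrt d},\qquad\text{and hence}\qquad\frac\Gamma\Phi\ge\frac{\beta J}{400\,d^{5/2}} .$$

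**Choice of parameters.** For large $J$, all edge lengths lie between $\mu/2$ and $3\cdot2^n$, and $\Omega/Q\le12dJ^7$. So Lemma 1 applies with $M=4^{J^2}$ once $J$ exceeds a constant depending on $d$ and $\beta$.

Take $J=\lfloor\sqrt{\log(1/\eta)/50}\rfloor$. Then $M^{-9}\eta^{-1/2}\ge\eta^{-1/4}$, and for all sufficiently small $\eta$,
$$D_\eta(T)\ge\min\Big\{\frac{\beta J}{800\,d^{5/2}},\ c_0\eta^{-1/4}\Big\}-2\ge c'\sqrt{\log(1/\eta)},$$
where $c'>0$ depends only on $d$ and $\beta$. Since $\mathbb L\oplus L^2(G;\ell^2)\cong L^2(G;\ell^2)$, this proves part 2. ∎
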